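\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{Local Quasi-Likelihood for Spatiotemporal GARCH Models:\\ A Short Proof by Positive Power Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of consistency and asymptotic normality for the local quasi-likelihood estimator in the heterogeneous spatiotemporal GARCH($p$,$q$) model of Aouri and Otto. Their theorems are false as printed: two conditions are missing, and the constants in the limit law need correcting. We give counterexamples and prove the corrected theorems under the original moment assumptions, for all orders, arbitrary spatial dependence, and a fixed or growing number of sites. The proof rests on one observation. The fitted variance is a power series with nonnegative coefficients, jointly in the fitted and the true parameter. Grouping its terms by degree and applying H\"older's inequality controls all derivatives of the likelihood, the spatial heterogeneity, the initial values and the serial dependence together.
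\end{abstract}

\section{Introduction}

GARCH models \citep{engle,bollerslev} are the usual description of changing volatility in a single time series. When series are recorded at many sites, both the parameters and the shocks can be expected to be similar at nearby sites. \citet{AO} model this with a GARCH recursion whose coefficients are smooth functions of location and whose innovations form a spatially dependent field. They estimate the coefficients by a kernel-weighted quasi-likelihood. Their main results, Theorems 1 and 2, assert that this estimator is consistent and asymptotically normal.

Three lines of earlier work bear on these results. (1) For one stationary series, the asymptotic theory is due to \citet{BHK} and \citet{FZ}, with an extension to ARCH($\infty$) models by \citet{RZ}. These proofs expand the fitted variance in past observations and estimate the coefficients and their derivatives. (2) For varying parameters, one compares the process with a stationary approximation and obtains the bias from derivative processes. See \citet{DSR} for time-varying ARCH and \citet{KRW} for time-varying GARCH; \citet{SR} uses a stationary approximation for autoregressions that vary over space. (3) Likelihoods pooled over a panel of GARCH series with common dynamics are studied by \citet{PSS}. The argument of \citet{AO} follows the second line, through an ARMA representation and powers of a companion matrix, and quotes identifiability from the literature.

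Their statements cannot be proved as printed. If the sites are fixed and the target location is not among them, no estimator is consistent. The same is true at an observed site unless the usual GARCH identifiability condition holds (Proposition~\ref{prop:false}). Moreover, the printed limiting variance depends on the sample size and omits the correlation between sites (Remark~\ref{rem:compare}). What we prove is therefore a corrected form of both theorems. It covers the original regime of fixed sites and shrinking bandwidth at an observed location, and also the dense designs in which the announced bias of order $b^2$ appears.

In this paper, we expand the variance by degree in the parameters instead of by lag. All terms are nonnegative. Differentiation multiplies a term of degree $k$ by at most a power of $k$, whereas enlarging the parameters slightly multiplies it by an exponential in $k$. This gives a single elementary estimate, Lemma~\ref{lem:key}, which takes the place of the separate calculations for derivatives in $\omega$, $\alpha$ and $\beta$, of the companion matrices, and of the stationary approximation with its derivative processes. The only limit theorems we quote are the mean ergodic theorem and the martingale central limit theorem.

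Several ingredients are borrowed. When the fitted and true parameters coincide, the series is the one in the stationarity proof of \citet{bollerslev}. Bounding relative derivatives by a small power of the data is an idea used by \citet{FZ}, and by \citet{RZ}, who apply H\"older's inequality to the ARCH($\infty$) weights. This is the closest precedent for Lemma~\ref{lem:key}. The identification argument is a version of those in \citet{BHK} and \citet{FZ}. Approximation by functions of finitely many innovations is classical \citep{billingsley}, as is centring at the minimiser of the expected criterion \citep{white}. Our contribution is the joint series in both parameters and the observation that it supplies all the estimates at once.

Section~\ref{sec:model} sets out the model, the assumptions, the estimator and the results. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

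\section{Heterogeneous Spatiotemporal GARCH Model}\label{sec:model}

For $s\in[0,1]^2$ and $t\in\mathbb Z$, let
\begin{equation}\label{eq:model}
Z_t(s)=\sigma_t(s)\eta_t(s),\qquad
\sigma_t^2(s)=\omega(s)+\sum_{i=1}^q\alpha_i(s)Z_{t-i}^2(s)+\sum_{j=1}^p\beta_j(s)\sigma_{t-j}^2(s).
\end{equation}
The orders $q\ge1$ and $p\ge0$ are arbitrary, and $r=\max(p,q)$. We collect the coefficients in the vector $\Theta(s)$. The aim is to estimate $\theta_0=\Theta(s_0)$ at a given location $s_0$.

Let $(\eta_t)$ be the innovations at one site. Consider a pair $z=(\theta,\vt)$, where $\theta=(\omega,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p)$ is the parameter being fitted and $\vt$ is the parameter generating the data. Define $H_t=\sum_{k\ge1}H_{t,k}$ by $H_{t,1}=\omega$ and
\begin{equation}\label{eq:terms}
H_{t,k+1}(\theta,\vt)=\sum_{i=1}^q\alpha_i\eta_{t-i}^2H_{t-i,k}(\vt,\vt)+\sum_{j=1}^p\beta_jH_{t-j,k}(\theta,\vt).
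\end{equation}
Thus $H_{t,k}$ is a homogeneous polynomial of degree $k$ in $z$. Its coefficients are nonnegative and depend only on $\eta_{t-1},\dots,\eta_{t-kr}$. The series converges under the assumptions below (Lemma~\ref{lem:env}), and summing \eqref{eq:terms} gives
\begin{equation}\label{eq:H}
H_t(\theta,\vt)=\omega+\sum_{i=1}^q\alpha_i\eta_{t-i}^2H_{t-i}(\vt,\vt)+\sum_{j=1}^p\beta_jH_{t-j}(\theta,\vt).
\end{equation}
With $\eta_t=\eta_t(s)$, the process $\sigma_t^2(s)=H_t(\Theta(s),\Theta(s))$ is therefore a strictly stationary solution of \eqref{eq:model}. This is the solution we study; a GARCH equation has at most one \citep{BP}.

\subsection{Model Assumptions}

The first four assumptions are those of \citet{AO}, with their standing conventions made explicit.

\begin{assumption}\label{a1}
The fields $\eta_t(\cdot)$, $t\in\mathbb Z$, are independent and identically distributed. Each is strictly stationary in space, with mean zero and variance one.
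\end{assumption}

\begin{assumption}\label{a2}
For some $0<\rho_1<\rho_2$ and $\gamma>0$, every $\Theta(s)$ is an interior point of
\[
\Omega=\Big\{\theta\in[0,\infty)^{1+q+p}:\ \rho_1\le\omega\le\rho_2,\ \ \sum_i\alpha_i+\sum_j\beta_j\le1-\gamma\Big\}.
\]
\end{assumption}

\begin{assumption}\label{a3}
The function $\Theta$ has bounded partial derivatives of orders one and two.
\end{assumption}

\begin{assumption}\label{a4}
There is $v>0$ with $\E|\eta_t(s)|^{4+v}<\infty$.
\end{assumption}

We add the standard identifiability condition. Proposition~\ref{prop:false} shows that it is necessary.

\begin{assumption}\label{a5}
We have $\Var(\eta_t^2)>0$, and the polynomials $A(x)=\sum_i\alpha_i(s_0)x^i$ and $B(x)=1-\sum_j\beta_j(s_0)x^j$ have no common root.
\end{assumption}

\subsection{Estimation of the Parameter Surface}

The data are $Z_t(s_u)$ for $1\le t\le T$ at distinct nonrandom sites $s_1,\dots,s_m$. The sites and their number may be fixed or may depend on $T$. Choose a starting value $c\ge0$, set $h_t(s;\theta)=c$ for $t\le r$, and continue with
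\[
h_t(s;\theta)=\omega+\sum_i\alpha_iZ_{t-i}^2(s)+\sum_j\beta_jh_{t-j}(s;\theta).
\]
With $T'=T-r$, the estimator $\hat\Theta(s_0)$ is any measurable minimiser over $\Omega$ of
\begin{equation}\label{eq:crit}
\mathcal L_T(\theta)=\sum_{u=1}^m\frac{w_u}{2T'}\sum_{t=r+1}^T\Big(\log h_t(s_u;\theta)+\frac{Z_t^2(s_u)}{h_t(s_u;\theta)}\Big).
\end{equation}
\citet{AO} take $w_u$ proportional to $W((s_0-s_u)/b)$, where $W(x,y)=K(x)K(y)$, $\int K=1$, and $b$ is a bandwidth. A positive factor does not affect the minimiser, so we normalise the weights to sum to one. We allow any nonrandom weights that concentrate at $s_0$.

\begin{assumption}\label{a6}
We have $\sum_uw_u=1$ and $\sum_u|w_u|=O(1)$. For every $\delta>0$,
\[
\tau_T(\delta):=\sum_{u:\,|s_u-s_0|>\delta}|w_u|\longrightarrow0\qquad\text{as }T\to\infty.
\]
\end{assumption}

Suppose that $b\to0$ and that $K\ge0$ has compact support, as does the uniform kernel used by \citet{AO}. Then $\tau_T(\delta)=0$ for large $T$. Assumption~\ref{a6} only asks that some site has positive weight, and the tail condition in Theorem~\ref{thm:normal} below is automatic.

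\subsection{Properties of the Estimator}

Theorem 1 of \citet{AO} claims consistency under Assumptions~\ref{a1}--\ref{a4} alone, with $m$ fixed, $b\to0$ and $bmT\to\infty$. We first show why more is required.

\begin{proposition}\label{prop:false}
Let Assumptions~\ref{a1} and \ref{a4} hold, and let $\theta_0$ be interior to $\Omega$. Suppose that (i) the sites are fixed and none equals $s_0$, or (ii) Assumption~\ref{a5} fails. Then the constant surface $\theta_0$ generates the same data as another surface that satisfies Assumptions~\ref{a2} and \ref{a3} and has a different value at $s_0$. No estimator is consistent for both.
\end{proposition}

Once these two obstructions are excluded, consistency holds.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions~\ref{a1}--\ref{a6}, $\hat\Theta(s_0)\to\Theta(s_0)$ in probability as $T\to\infty$.
\end{theorem}

To describe the limit law, let $\nabla$ denote the gradient in $\theta$, put $z_0=(\theta_0,\theta_0)$, and define
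\[
\ell_t(\theta,\vt)=\frac12\Big(\log H_t(\theta,\vt)+\eta_t^2\,\frac{H_t(\vt,\vt)}{H_t(\theta,\vt)}\Big),\qquad L=\E\ell_t,\qquad g_t=\nabla\log H_t(z_0).
\]
The score at $z_0$ is $\xi_t=\nabla\ell_t(z_0)=\frac12(1-\eta_t^2)g_t$. We write $g_t(s)$ and $\xi_t(s)$ when the innovations are those of site $s$. The expected score contributed by that site is $S(s)=\nabla L(\theta_0,\Theta(s))$. Finally, set
\begin{align*}
\Sigma&=\tfrac12\E\big[g_tg_t^\top\big],\qquad\qquad \mathcal B_T=\sum_uw_uS(s_u),\\
\Gamma_T&=\Var\Big(\sum_uw_u\xi_t(s_u)\Big)=\frac14\sum_{u,u'}w_uw_{u'}\Cov\big(\eta_t^2(s_u),\eta_t^2(s_{u'})\big)\,\E\big[g_t(s_u)g_t(s_{u'})^\top\big].
\end{align*}
Here $\Sigma$ is the matrix $\Sigma(s_0)$ of \citet{AO}.

\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Let Assumptions~\ref{a1}--\ref{a6} hold, with $\sqrt T\,\tau_T(\delta)\to0$ for every $\delta>0$. Then $\Sigma$ is positive definite, $\Gamma_T$ is bounded, and there are nonrandom matrices $\Sigma_T\to\Sigma$ such that
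\[
\sqrt{T'}\big(\hat\Theta(s_0)-\Theta(s_0)\big)+\sqrt{T'}\,\Sigma_T^{-1}\mathcal B_T\ \xrightarrow{d}\ \mathcal N\big(0,\Sigma^{-1}\Gamma\Sigma^{-1}\big)
\]
along every sequence $T\to\infty$ on which $\Gamma_T$ has a limit $\Gamma$.
\end{theorem}

The bias and the variance can be evaluated in the cases of interest. Part (a) below is the regime of \citet{AO}. As in their paper, $w^{(2)}=\int|s|^2W(s)\,ds$.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1}--\ref{a5} hold, and use kernel weights with $b\to0$.
\begin{itemize}
\item[(a)] Let the sites be fixed and include $s_0$, and let $K(0)\ne0$. Suppose that $K$ has compact support, or that $K$ is bounded, $x^2K(x)\to0$ as $|x|\to\infty$, and $\sqrt T\,b^2=O(1)$. Then
\[
\sqrt{T'}\big(\hat\Theta(s_0)-\Theta(s_0)\big)\ \xrightarrow{d}\ \mathcal N\big(0,\tfrac12\Var(\eta_t^2)\Sigma^{-1}\big).
\]
\item[(b)] Let $K\ge0$ have compact support, let $\Theta$ be twice differentiable at $s_0$, and let the design reproduce the moments of a symmetric kernel:
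\[
\sum_uw_u(s_u-s_0)=o(b^2),\qquad\sum_uw_u(s_u-s_0)(s_u-s_0)^\top=\tfrac12b^2w^{(2)}I_2+o(b^2).
\]
Then $\Sigma_T^{-1}\mathcal B_T=\frac14b^2w^{(2)}\Sigma^{-1}\nabla_s^2S(s_0)+o(b^2)$, where $\nabla_s^2$ is the spatial Laplacian. The remainder may be dropped in Theorem~\ref{thm:normal} when $\sqrt T\,b^2=O(1)$.
\item[(c)] Let Assumption~\ref{a6} hold. If squared innovations at distinct sites are uncorrelated, then $\Sigma^{-1}\Gamma_T\Sigma^{-1}=\frac12\big(\sum_uw_u^2\big)\Var(\eta_t^2)\Sigma^{-1}$. If instead the field is continuous in mean square, as with a Mat\'ern covariance, then $\Sigma^{-1}\Gamma_T\Sigma^{-1}\to\frac12\Var(\eta_t^2)\Sigma^{-1}$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:compare}
Theorem 2 of \citet{AO} gives the limiting variance as $\mu^2\Var(\eta_t^2)\Sigma^{-1}$, where $\mu^2=\sum_u\sum_tW_b(s_0-s_u)^2/(2m^2)$ and $W_b$ is the rescaled kernel. In case (a) this $\mu^2$ tends to infinity, while the correct value is $\frac12$. Deleting the sum over $t$ and reading $W_b(s_0-s_u)/m$ as $w_u$ gives the first formula in (c), which accounts only for the terms $u=u'$ of $\Gamma_T$. Their bias term has the form in (b), with $1/(2m)$ in place of $1/4$. With fixed sites no such term arises, by (a).
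\end{remark}

\section{Conclusion}\label{sec:conclusion}

The local quasi-likelihood estimator is consistent and asymptotically normal when the parameter is identifiable and the weights concentrate sufficiently fast at the target. Treating the true parameter as a variable of a positive power series makes every site's likelihood a copy of one smooth random function. Estimates for that function pass to the weighted criterion by the triangle inequality, so the spatial dependence matters only in the limiting variance.

The argument relies on the finite variance of the returns implied by Assumption~\ref{a2}. It does not reach the infinite-variance processes that \citet{FZ} cover for a single series. It also uses stationarity in time at each site, so coefficients that vary in time would need further work.

\appendix
\section{Appendix}

\subsection{Proofs of Estimator Properties}

We deduce the theorems from the lemmas of Appendix~\ref{app:series}, which do not depend on them. Throughout, $\|\cdot\|_a$ is the $L^a$ norm. The letter $C$ denotes nonrandom constants that do not depend on time indices, sites, truncation levels or the point $z$.

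Put $\bar H_t=c$ for $t\le r$, and for $t>r$ let
\begin{equation}\label{eq:Hbar}
\bar H_t(\theta,\vt)=\omega+\sum_i\alpha_i\eta_{t-i}^2H_{t-i}(\vt,\vt)+\sum_j\beta_j\bar H_{t-j}(\theta,\vt).
\end{equation}
Let $\bar\ell_t$ be $\ell_t$ with $H_t(\theta,\vt)$ replaced by $\bar H_t(\theta,\vt)$ and the numerator $H_t(\vt,\vt)$ unchanged. Set $L_T=T'^{-1}\sum_{t=r+1}^T\bar\ell_t$. Write $\theta_u=\Theta(s_u)$, and let $L_T^u$ be $L_T$ computed from the innovations at $s_u$. At site $s$ we have $h_t(s;\theta)=\bar H_t(\theta,\Theta(s))$, so
\[
\mathcal L_T(\theta)=\sum_uw_uL_T^u(\theta,\theta_u).
\]
By Assumption~\ref{a1}, each $L_T^u$ has the law of $L_T$. We compare $\mathcal L_T$ with the nonrandom function $M_T(\theta)=\sum_uw_uL(\theta,\theta_u)$. Let $\theta_T^*$ minimise $M_T$ over $\Omega$, and abbreviate $\hat\Theta(s_0)$ to $\hat\Theta$.

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
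By Lemma~\ref{lem:avg}(a),
\[
\E\sup_\Omega|\mathcal L_T-M_T|\le\sum_u|w_u|\;\E\sup_{\Omega^2}|L_T-L|\longrightarrow0 .
\]
The function $L$ is uniformly continuous and $\Theta$ is continuous, so Assumption~\ref{a6} gives $M_T\to L(\cdot,\theta_0)$ uniformly. This limit is continuous on the compact set $\Omega$, and its only minimiser is $\theta_0$ by Lemma~\ref{lem:id}. Hence $\theta_T^*\to\theta_0$, and $\hat\Theta\to\theta_0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Let $U$ be the small closed ball about $\theta_0$ fixed in Appendix~\ref{app:series}. By the conditions on the weights, $\sum_u|w_u|\,|\theta_u-\theta_0|\to0$, and the sites with $\theta_u\notin U$ have total absolute weight $o(T^{-1/2})$. By the previous proof, there are $\delta_T\to0$ such that $|\theta_T^*-\theta_0|\le\delta_T$ and $\mathbb P(|\hat\Theta-\theta_0|\le\delta_T)\to1$.

\medskip\noindent\textbf{Step 1.} For large $T$ and every $\vt\in\Omega$,
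\[
\E\sup_{|\theta-\theta_0|\le\delta_T}|\nabla^2L_T(\theta,\vt)-\Sigma|\le C\big(\delta_T+|\vt-\theta_0|+T^{-1/2}\big),
\]
and the same bound holds for $L$. Indeed, if $\vt\in U$, the bound on third derivatives in Lemma~\ref{lem:avg}(b) lets us move $(\theta,\vt)$ to $z_0$. There we use Lemma~\ref{lem:avg}(c) and $\nabla^2L(z_0)=\Sigma$ (Lemma~\ref{lem:id}). If $\vt\notin U$, the left side is bounded by Lemma~\ref{lem:avg}(b), and $|\vt-\theta_0|$ is bounded away from zero.

Summing over sites shows that $\nabla^2M_T$ and $\nabla^2\mathcal L_T$ tend to $\Sigma$ uniformly on the ball of radius $\delta_T$, the latter in probability. Gradients vanish at interior minimisers, and $\nabla M_T(\theta_0)=\mathcal B_T$. Integrating the Hessians along segments therefore gives
\begin{equation}\label{eq:foc}
0=\mathcal B_T+\Sigma_T(\theta_T^*-\theta_0),\qquad
0=\nabla\mathcal L_T(\theta_T^*)+(\Sigma+o_p(1))(\hat\Theta-\theta_T^*).
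\end{equation}
Here $\Sigma_T\to\Sigma$ is nonrandom, and the second identity holds with probability tending to one.

\medskip\noindent\textbf{Step 2.} Put $\Delta^u=\nabla(L_T^u-L)$. Since $\nabla M_T(\theta_T^*)=0$, we have $\nabla\mathcal L_T(\theta_T^*)=\sum_uw_u\Delta^u(\theta_T^*,\theta_u)$. If $\theta_u\in U$, integrating Lemma~\ref{lem:avg}(c) along a segment gives
\[
\E|\Delta^u(\theta_T^*,\theta_u)-\Delta^u(z_0)|\le CT^{-1/2}\big(\delta_T+|\theta_u-\theta_0|\big).
\]
For the other sites this expectation is at most $C$, by Lemma~\ref{lem:avg}(b). The weighted sum of these errors is thus $o(T^{-1/2})$. Next, $\nabla L(z_0)=\E\xi_t=0$, and replacing $\bar\ell_t$ by $\ell_t$ in $\Delta^u(z_0)$ costs $O(1/T)$ in $L^1$, by Lemma~\ref{lem:loss}(a). Hence
\begin{equation}\label{eq:score}
\sqrt{T'}\,\nabla\mathcal L_T(\theta_T^*)=\frac1{\sqrt{T'}}\sum_{t=r+1}^T\zeta_{T,t}+o_p(1),\qquad\zeta_{T,t}=\sum_uw_u\xi_t(s_u).
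\end{equation}

\medskip\noindent\textbf{Step 3.} We use the following case of \citet[Corollary 3.1]{HH}. Let $N_{T,t}$ be martingale differences for a filtration $(\mathcal F_t)$. If $\sum_t\E[N_{T,t}^2\mid\mathcal F_{t-1}]$ tends in probability to a constant $\nu\ge0$, and $\sum_t\E|N_{T,t}|^a\to0$ for some $a>2$, then $\sum_tN_{T,t}\xrightarrow{d}\mathcal N(0,\nu)$.

Let $\mathcal F_t$ be generated by the innovation fields up to time $t$. The $\zeta_{T,t}$ are martingale differences. For $a=\min(4,2+v/2)$, Lemma~\ref{lem:loss}(c) and the independence of $\eta_t$ and $g_t$ give $\|\zeta_{T,t}\|_a\le C$. In particular, $\Gamma_T$ is bounded. The conditional covariance matrix of $\zeta_{T,t}$ is
\[
\frac14\sum_{u,u'}w_uw_{u'}\Cov\big(\eta_t^2(s_u),\eta_t^2(s_{u'})\big)\,g_t(s_u)g_t(s_{u'})^\top .
\]
By Lemma~\ref{lem:avg}(d), its time average is $\Gamma_T+o_p(1)$. Applying the quoted result to each linear combination of the coordinates shows that \eqref{eq:score} converges to $\mathcal N(0,\Gamma)$ when $\Gamma_T\to\Gamma$. Since $\Sigma$ is positive definite by Lemma~\ref{lem:id}, the theorem follows from \eqref{eq:foc}.
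\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The function $S$ is bounded, $S(s_0)=0$, and $\Var(\xi_t)=\frac12\Var(\eta_t^2)\Sigma$. In (a), the sites other than $s_0$ have total absolute weight $o(T^{-1/2})$. So $\sqrt T\,\mathcal B_T\to0$ and $\Gamma_T\to\Var(\xi_t)$. Part (b) is Taylor's formula for $S$ at $s_0$, which applies because $L$ is $C^3$ near $z_0$.

In the first case of (c), only the terms $u=u'$ of $\Gamma_T$ remain. In the second, Lemma~\ref{lem:loss}(b) approximates $\xi_t(s)$ in $L^2$, uniformly in $s$, by continuous functions of finitely many $\eta_j(s)$. Each of these is continuous in probability in $s$ and has a law that does not depend on $s$, so it is continuous in $L^2$. The same then holds for $\xi_t(s)$, and $\zeta_{T,t}\to\xi_t(s_0)$ in $L^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
In case (i), add to $\omega$ a small smooth bump that is positive at $s_0$ and vanishes at every site.

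In case (ii) the second surface is also constant. If $\Var(\eta_t^2)=0$, then $\sigma_t^2=\omega/(1-\sum\alpha_i-\sum\beta_j)$, and other parameters near $\theta_0$ give the same value. Otherwise $A$ and $B$ share a nonconstant real factor $P$ with $P(0)=1$. With $\Lambda$ the lag operator, \eqref{eq:model} is equivalent to $\sigma_t^2=\omega/B(1)+(A/B)(\Lambda)Z_t^2$. Replace $P(x)$ by $P(x)+\delta x$ in both polynomials, with $\delta\ne0$ small, and adjust $\omega$ to keep $\omega/B(1)$ fixed. This gives a different interior parameter and the same process.
\end{proof}

\subsection{The Variance as a Positive Power Series}\label{app:series}

We first check that the series still converges when the parameters are enlarged slightly.

\begin{lemma}\label{lem:env}
There are $0<\eps\le1/20$ and $1<\lambda<(1-\gamma)^{-1}$ such that
\[
Y_t:=1+c+\sup_{z\in\Omega^2}H_t(\lambda z)\qquad\text{satisfies}\qquad\E Y_t^{1+4\eps}<\infty .
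\]
\end{lemma}

\begin{proof}
Let $a=1+4\eps$ and $\kappa=\|\eta_t^2\|_a\ge1$. Since $\kappa\to1$ as $\eps\to0$, we can arrange that $\lambda\kappa(1-\gamma)<1$. Suppose that $z\ge0$ and that both halves of $z$ have $\sum\alpha_i+\sum\beta_j\le\pi$, for some $\pi<1/\kappa$. Induction in \eqref{eq:terms}, with independence and Minkowski's inequality, gives $\|H_{t,k}(z)\|_a\le|z|(\pi\kappa)^{k-1}$. So $H_t(z)\in L^a$. Each point of $\lambda\Omega^2$ lies strictly below such a $z$ in every coordinate, and by compactness finitely many $z$ suffice. Since $H_t$ is nondecreasing in each coordinate, the claim follows.
\end{proof}

The sequence $Y_t$ is stationary, and $Y_t$ is independent of $\eta_t$. Call a power series $G$ with nonnegative coefficients an \emph{$n$-approximant} of $H_t$ if $G-H_t$ has no terms of degree below $n$, and
\[
G(z)\ge\rho_1,\qquad G(\lambda z)\le Y_t\qquad(z\in\Omega^2).
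\]
Both $H_t$ itself and its truncation $H_t^{[n]}=\sum_{k\le n}H_{t,k}$, for $n\ge1$, are $n$-approximants. For $t>r$, so is $\bar H_t$, with $n=t/r-1$. To see this, subtract \eqref{eq:H} from \eqref{eq:Hbar}:
\[
\bar H_t-H_t=\sum_j\beta_j(\bar H_{t-j}-H_{t-j}).
\]
Induction on $t$ gives the claim about degrees, and also $\bar H_t\le H_t+c$ on $\lambda\Omega^2$.

From now on, $D$ is any product of at most three of the operators $z_i\,\partial/\partial z_i$, the identity included. The next lemma is the source of all our estimates.

\begin{lemma}\label{lem:key}
For every $n$-approximant $G$ of $H_t$ and every $z\in\Omega^2$,
\[
0\le DG(z)\le C\,G(\lambda^\eps z)\le C\,Y_t^\eps\,G(z),\qquad|D(G-H_t)(z)|\le C\lambda^{-n/2}Y_t .
\]
The same holds when $G$ and $H_t$ are replaced by $(\theta,\vt)\mapsto G(\vt,\vt)$ and $(\theta,\vt)\mapsto H_t(\vt,\vt)$.
\end{lemma}

\begin{proof}
The operator $D$ multiplies a monomial of degree $k$ by a number between $0$ and $1+k^3$, and $1+k^3\le C\lambda^{\eps k}$. If $G_k$ is the part of $G(z)$ of degree $k$, H\"older's inequality gives
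\[
G(\lambda^\eps z)=\sum_kG_k^{1-\eps}(\lambda^kG_k)^\eps\le G(z)^{1-\eps}G(\lambda z)^\eps\le(Y_t/\rho_1)^\eps G(z).
\]
Only degrees $k\ge n$ occur in $G-H_t$, and for these $1+k^3\le C\lambda^{k-n/2}$. Hence $|D(G-H_t)(z)|\le C\lambda^{-n/2}\big(G(\lambda z)+H_t(\lambda z)\big)$. Setting $\theta=\vt$ preserves degrees and nonnegativity, so the same argument proves the last assertion.
\end{proof}

Since the coordinates of $\theta_0$ are positive, we can fix a closed ball $U$ about $\theta_0$, interior to $\Omega$, such that $\vt\le\lambda^\eps\theta$ in every coordinate for all $\theta,\vt\in U$. Let $\ell_t^{[n]}$ and $g_t^{[n]}$ be $\ell_t$ and $g_t$ with every $H_t$ replaced by $H_t^{[n]}$. They depend only on $\eta_t,\dots,\eta_{t-nr}$.

\begin{lemma}\label{lem:loss}
There is $\varrho<1$ such that, for $t>r$ and $n\ge1$,
\begin{itemize}
\item[(a)] $\E\sup_{\Omega^2}|D\ell_t|\le C$ and $\E\sup_{\Omega^2}|D(\bar\ell_t-\ell_t)|\le C\varrho^t$;
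\item[(b)] $\|D\ell_t(z)\|_2\le C$ and $\|D(\ell_t^{[n]}-\ell_t)(z)\|_2\le C\varrho^n$ for $z\in U^2$;
\item[(c)] $\|g_t\|_4\le C$ and $\|g_t^{[n]}-g_t\|_4\le C\varrho^n$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Y=Y_t$. Each of $\ell_t$, $\bar\ell_t$ and $\ell_t^{[n]}$ has the form
\[
f=\tfrac12(\log G+\eta_t^2R),\qquad R=F/G,
\]
where $G$ is an $n$-approximant evaluated at $(\theta,\vt)$ and $F$ is one evaluated at $(\vt,\vt)$. Unless $D$ is the identity, the quotient rule gives $Df=P_1+\eta_t^2RP_2$. Here $P_1$ and $P_2$ are fixed polynomials of degree at most three in the ratios $D'G/G$ and $D'F/F$, with $D'$ of the same kind as $D$. By Lemma~\ref{lem:key} these ratios are at most $CY^\eps$. Also $|\log G|\le CY^\eps$ and $R\le Y/\rho_1$.

When the approximants are replaced by $H_t$, each of $\log G$, $R$ and the ratios changes by at most $C\lambda^{-n/2}Y^2$. This follows from Lemma~\ref{lem:key}, since all denominators are at least $\rho_1$. Each term of $Df$ has at most four such factors, all bounded by $CY$. Consequently
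\begin{equation}\label{eq:two}
|Df|\le C(1+\eta_t^2R)Y^{3\eps},\qquad|D(f-\ell_t)|\le C(1+\eta_t^2)\lambda^{-n/2}Y^5 .
\end{equation}
We combine the two bounds by a weighted geometric mean: for $a\ge0$,
\[
\min(Y^a,\lambda^{-n/2}Y^5)\le\lambda^{-n\eps/10}\,Y^{a+\eps}.
\]
Put $\varrho=\lambda^{-\eps/(10r)}$. On $\Omega^2$, using $R\le Y/\rho_1$ and $n=t/r-1$, we obtain
\[
|D\ell_t|\le C(1+\eta_t^2)Y^{1+3\eps},\qquad|D(\bar\ell_t-\ell_t)|\le C(1+\eta_t^2)\varrho^tY^{1+4\eps}.
\]
For $\ell_t$ and $\ell_t^{[n]}$, the functions $F$ and $G$ come from the same series. On $U^2$ we then have $R\le G(\lambda^\eps z)/G(z)\le CY^\eps$, and so
\begin{equation}\label{eq:local}
|D\ell_t|\le C(1+\eta_t^2)Y^{4\eps},\qquad|D(\ell_t^{[n]}-\ell_t)|\le C(1+\eta_t^2)\varrho^nY^{5\eps}.
\end{equation}
Now $Y$ is independent of $\eta_t$, with $Y^{1+4\eps}\in L^1$ and $Y^{5\eps}\in L^4$. This proves (a) and (b). The pointwise bounds \eqref{eq:local} hold with any nonnegative number in place of $\eta_t^2$, and the choice $0$ proves (c).
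\end{proof}

On $U$ the coordinates are bounded away from zero, so ordinary derivatives are combinations of the operators $D$ with bounded coefficients. By Lemma~\ref{lem:loss}(a) and dominated convergence, $L$ is continuous on $\Omega^2$. For the same reason, the derivatives of $L$ in the next lemma exist, are continuous, and may be taken under the expectation.

\begin{lemma}\label{lem:avg}
Let $\partial$ be a partial derivative in $z$ of order at most three. Then
\begin{itemize}
\item[(a)] $\E\sup_{\Omega^2}|L_T-L|\to0$;
\item[(b)] $\E\sup|\partial L_T|+\sup|\partial L|\le C$, with suprema over $U^2$, or over $U\times\Omega$ if $\partial$ involves only $\theta$;
\item[(c)] $\E|\partial(L_T-L)(z)|\le CT^{-1/2}$ for $z\in U^2$;
\item[(d)] $\E\big|T'^{-1}\sum_{t=r+1}^Tg_t(s)g_t(s')^\top-\E[g_0(s)g_0(s')^\top]\big|\le CT^{-1/2}$ for all $s,s'$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:loss}(a) gives (b). It also lets us replace $\bar\ell_t$ by $\ell_t$ in (a) and (c), at a cost of $O(1/T)$.

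For (a), let $\varphi(\delta)$ be the expected modulus of continuity of $\ell_t$ on $\Omega^2$. It tends to zero with $\delta$, by dominated convergence. The average of an integrable stationary ergodic sequence converges to its mean in $L^1$. Applying this at the points of a finite $\delta$-net bounds the upper limit in (a) by $2\varphi(\delta)$.

For (c) and (d), let $f_t$ be $\partial\ell_t(z)$ or an entry of $g_t(s)g_t(s')^\top$, and let $f_t^{[n]}$ be its truncated version. Lemma~\ref{lem:loss}(b,c) and the Cauchy--Schwarz inequality give $\|f_t\|_2\le C$ and $\|f_t-f_t^{[n]}\|_2\le C\varrho^n$. If $k>nr$, then $f_k^{[n]}$ is independent of $f_0$, so $|\Cov(f_0,f_k)|\le C\varrho^n$. The covariances thus decay geometrically, and the time average has variance at most $C/T$.
\end{proof}

It remains to identify the minimum of $L(\cdot,\theta_0)$ and its curvature.

\begin{lemma}\label{lem:id}
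Under Assumption~\ref{a5}, $\theta_0$ is the only minimiser of $L(\cdot,\theta_0)$ on $\Omega$, and $\nabla^2L(z_0)=\Sigma$ is positive definite.
\end{lemma}

\begin{proof}
Write $\sigma_t^2=H_t(z_0)$ and $X_t=\eta_t^2\sigma_t^2$, and let
\[
V_t=(1,X_{t-1},\dots,X_{t-q},\sigma_{t-1}^2,\dots,\sigma_{t-p}^2)^\top .
\]
By stationarity, each almost sure identity below holds for all $t$ once it holds for one. We first show that $e^\top V_t=0$ forces the constant vector $e$ to vanish.

With $\Lambda$ the lag operator, write this relation as $e_0+P(\Lambda)X_t+Q(\Lambda)\sigma_t^2=0$, where $P(0)=Q(0)=0$ and $\deg Q\le p$. Since $B(\Lambda)\sigma_t^2=\omega(s_0)+A(\Lambda)X_t$, applying $B(\Lambda)$ shows that $(PB+QA)(\Lambda)X_t$ is constant. If $PB+QA\ne0$, then $X_t$, and hence $\eta_t^2$, is a function of earlier innovations. This contradicts $\Var(\eta_t^2)>0$. So $PB=-QA$, and $B$ divides $Q$ by coprimality. As $\deg B=p$, $B(0)=1$ and $Q(0)=0$, we get $Q=0$. Then $P=0$ and $e_0=0$.

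Now put $R=\sigma_t^2/H_t(\theta,\theta_0)$. Then
\[
L(\theta,\theta_0)-L(z_0)=\tfrac12\E(R-1-\log R)\ge0,
\]
with equality only if $H_t(\theta,\theta_0)=\sigma_t^2$. In that case \eqref{eq:H} gives $\theta^\top V_t=\sigma_t^2=\theta_0^\top V_t$, so $\theta=\theta_0$.

Finally, $\nabla^2\ell_t(z_0)=\frac12(1-\eta_t^2)\nabla^2\log H_t(z_0)+\frac12\eta_t^2g_tg_t^\top$, which has mean $\Sigma$. Differentiating \eqref{eq:H} gives $B(\Lambda)\nabla H_t(z_0)=V_t$. If $e^\top\Sigma e=0$, then $e^\top\nabla H_t(z_0)=0$, hence $e^\top V_t=0$, and so $e=0$.
\end{proof}

\end{document}
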